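# Sub-Landau Sampling of Cyclostationary Multiband Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-Nyquist receivers for cognitive radio use the cyclic spectrum to detect transmissions. The correlations it records also make part of the occupied band redundant. We ask how far this lowers the rate needed to reconstruct the waveform itself, when the sampler is not matched to the signal. For bandlimited processes with finitely many cyclic frequencies, we show that the minimal rate for linear reconstruction is the rank of the cyclic spectrum. One signal-independent sampler attains it for every such process and almost every value of its phases. For pulse-amplitude modulated transmissions in disjoint bands, this rank is the total real symbol rate, up to four times below the Landau rate. Every full spark multicoset sampler or modulated wideband converter attains it up to rounding, for arbitrary pulses, carriers and symbol rates. Blind recovery costs an arbitrarily small extra rate. We also bound the error in noise and show that the order of the bound cannot be improved uniformly.

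## I. Introduction

The Landau rate, the measure of the occupied spectrum, is the usual benchmark for sampling multiband signals [2]. If the bands are unknown, recovering all such signals requires twice this rate [3], although almost all can be recovered near the Landau rate [4]. Multicoset sampling [3], [4], the modulated wideband converter (MWC) [5] and more recent front-ends [6] are designed around these limits. Universal sampling sets, which serve all spectra of a given measure, were constructed in [7], [8]. Universal uniqueness sets for arbitrary measurable spectra appear in [9].

Cohen and Eldar [1] applied multicoset and MWC sampling to sums of pulse-amplitude modulated (PAM) transmissions. They showed that 8/5 of the Landau rate suffices to recover the cyclic spectrum, which they use for detection. In that work, the waveform is regarded as the more expensive object to recover. However, spectral correlation is a form of redundancy [10]. This suggests that the same front-ends, once they have supplied the cyclic spectrum, could deliver the waveform below the Landau rate.

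Several ways of going below that rate are known. Matched filters and their generalizations [11], [12] use a sampler built from the pulse or the symbol clock. Pointwise sampling near the symbol rate is possible for a single generator of special type [13]. Random dense matrices compress a source to its information dimension, even when its law is unknown [14], [15]. For stationary Gaussian vector processes, this dimension is the average rank of the spectral density [16], which indicates the rate one should hope for. Timing offsets are also known to make excess bandwidth useful in multiple access [17], [18]. To our knowledge, no earlier result reaches this rate with a fixed pointwise or periodic sampler and arbitrary pulses, carriers and symbol rates.

The difficulty is that aliasing couples frequencies separated by the channel rate, while modulation couples those separated by cyclic frequencies. When these are incommensurate, the equations need not split into finite systems. Moreover, more spectral slices are occupied than there are channels, so the usual spark argument does not apply.

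We order the spectral components and retain from each only the part that cannot be predicted from its predecessors. This defines a stationary process. We prove that, on average over the phases, a sampler learns at least as much about the signal as about this process. The argument adapts the half-space prediction of Helson and Lowdenslager [19] and is akin to Herman's subharmonicity method [20]. Our dimension count over growing cubes is in the spirit of [21].

Our contributions are the following.

- **Minimal sampling rate** - the rank of the cyclic spectrum is necessary for all stationary samplers and sufficient for a single signal-independent one.
- **Existing front-ends** - every full spark multicoset or MWC system attains the total symbol rate up to rounding. In the setting of [1], one channel per binary phase-shift keying (BPSK) transmission suffices.
- **Blind recovery** - the required statistics can be learned from the same realization at an arbitrarily small extra rate.
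- **Recovery in noise** - we give information and error bounds that do not depend on the arithmetic of the cyclic frequencies.

Sections II and III introduce the signals and the samplers. Section IV contains the recovery results, and Section V gives examples.

## II. Cyclostationary Multiband Model

### A. Multiband Model

Time is measured in Nyquist intervals, so all spectra lie in $\mathcal F=[-1/2,1/2)$. We write $e(t)=e^{j2\pi t}$ and $\mathbb T=\mathbb R/\mathbb Z$. Our main example is the model of [1], with the carrier phases $\varphi_i\in\mathbb T$ and timing offsets $\psi_i\in\mathbb T$ displayed:

$$x(t)=\sum_{i=1}^{N_{\rm sig}}s_i(t),\qquad s_i(t)=\sqrt2\,\mathrm{Re}\Big\{e(f_it+\varphi_i)\sum_l a_{il}\,g_i(t+\psi_iT_i-lT_i)\Big\}.\tag{1}$$

The symbols are independent, identically distributed within each transmission, and have zero mean and finite positive variance. Set $d_i=1$ if the $i$th constellation lies on a line, as for BPSK, and $d_i=2$ otherwise.

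The pulse $g_i$ is real. Its transform $G_i$ is bounded, vanishes outside $[-B_i/2,B_i/2]$, and is nonzero almost everywhere (a.e.) inside. Here $B_i=(1+\gamma_i)/T_i$ with $0\le\gamma_i\le1$. The bands $[f_i-B_i/2,f_i+B_i/2]$ lie in $[0,1/2]$ and may overlap. Noise is added in Section IV-D.

### B. Cyclostationarity

More generally, we consider real zero-mean processes, indexed by a phase vector $\theta\in\mathbb T^p$, with

$$\mathbb E[x(t)x(t')]=\sum_{k\in\mathbb Z^p}e(k\cdot\theta)\int S_k(f)\,e\big((f+k\cdot\alpha)t-ft'\big)\,df.\tag{2}$$

The vector $\alpha\in\mathbb R^p$ is arbitrary. The components $S_k$ of the cyclic spectrum are bounded and vanish unless $f$ and $f+k\cdot\alpha$ both lie in $\mathcal F$. We require $S_k=0$ outside a finite symmetric set $\mathcal K\ni0$. A time shift by $t$ replaces $\theta$ by $\theta+t\alpha$.

For (1), let $\Sigma^{(i)}$ be the covariance matrix of $(a_{il},\bar a_{il})$, indexed by $\pm1$. Its rank is $d_i$. By Poisson summation, the covariance of $s_i$ is

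$$\frac1{2T_i}\sum_{\epsilon,\epsilon'=\pm1}\sum_m\Sigma^{(i)}_{\epsilon\epsilon'}\,e\big((\epsilon-\epsilon')\varphi_i+m\psi_i\big)\int G_i\big(\nu+\tfrac m{T_i}\big)\overline{G_i(\nu)}\,e\big((\epsilon f_i+\nu+\tfrac m{T_i})t-(\epsilon'f_i+\nu)t'\big)d\nu.\tag{3}$$

Thus (2) holds with $\theta=(\varphi_1,\psi_1,\varphi_2,\psi_2,\dots)$ and $\alpha=(f_1,1/T_1,f_2,1/T_2,\dots)$.

The Nyquist samples $x[n]$ determine $x(t)$ in mean square. Their covariance is the bounded operator $\mathbf R_\theta$ on $\ell^2(\mathbb Z)$ given by

$$\widehat{\mathbf R_\theta u}(f)=\sum_ke(k\cdot\theta)\,(S_k\hat u)(f-k\cdot\alpha).\tag{4}$$

### C. Rank of the Cyclic Spectrum

We arrange the cyclic spectrum in the matrix

$$\mathbf C(f)_{kl}=S_{k-l}(f+l\cdot\alpha),\qquad k,l\in\mathbb Z^p.$$

Replacing $f$ by $f+m\cdot\alpha$ shifts both indices by $m$. For a finite sum $v(\theta)=\sum_ke(k\cdot\theta)v_k$ with $v_k\in\ell^2$, (4) gives

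$$\int_{\mathbb T^p}\langle\mathbf R_\theta v(\theta),v(\theta)\rangle\,d\theta=\int_{\mathbb R}c(f)^H\mathbf C(f)c(f)\,df,\qquad c_k(f)=\hat v_k(f+k\cdot\alpha).\tag{5}$$

Hence $\mathbf C(f)$ is positive semidefinite for a.e. $f$, and is the Gram matrix of some vectors $\xi_k$.

Let $\prec$ be the lexicographic order on $\mathbb Z^p$. Define the *innovation spectrum* and its support by

$$D(f)=\operatorname{dist}^2\big(\xi_0,\operatorname{span}\{\xi_k:k\prec0\}\big),\qquad\mathcal E=\{f:D(f)>0\}.\tag{6}$$

The function $D$ is measurable, being a countable infimum of quadratic forms, and $0\le D\le S_0$. Also, $D(f+k\cdot\alpha)$ is the squared distance of $\xi_k$ from the span of its predecessors.

Let $\mathbf C_Q$ be the restriction of $\mathbf C$ to the cube $Q=\{1,\dots,q\}^p$. The *rank of the cyclic spectrum* is

$$f_{\rm rank}=\lim_{q\to\infty}\frac1{|Q|}\int_{\mathbb R}\operatorname{rank}\mathbf C_Q(f)\,df.\tag{7}$$

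**Lemma 1.** *The limit (7) exists and equals $|\mathcal E|$.*

*Proof.* Call $k$ active if $f+k\cdot\alpha\in\mathcal E$. The active $\xi_k$ are linearly independent, so $\operatorname{rank}\mathbf C_Q(f)$ is at least the number of active indices in $Q$.

Let $\eta_k$ be the projection of $\xi_k$ onto the finite-dimensional space $\operatorname{span}\{\xi_l:l\in Q\}$. Then $\eta_k=0$ outside $Q+\mathcal K$. If $k$ is not active, $\eta_k$ is a limit of combinations of earlier $\eta_l$, and hence is itself such a combination. By induction along the finite set $Q+\mathcal K$, the active $\eta_k$ span the space. The rank is therefore at most the number of active indices in $Q+\mathcal K$.

The integral in (7) thus lies between $|Q||\mathcal E|$ and $|Q+\mathcal K||\mathcal E|$, and $|Q+\mathcal K|/|Q|\to1$. ∎

For a stationary process, $f_{\rm rank}$ is the Landau rate. For PAM signals it is usually smaller.

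**Lemma 2.** *In (1), $f_{\rm rank}\le\sum_id_i/T_i$. If the bands are disjoint, equality holds, and up to a null set $\mathcal E$ consists of $d_i$ intervals of length $1/T_i$ for each $i$.*

*Proof.* Suppose the bands are disjoint, and let $f=\pm f_i+\nu$ with $|\nu|<B_i/2$. By (3), the index $0$ lies in a finite diagonal block of $\mathbf C(f)$. This block corresponds to the frequencies $\epsilon f_i+\nu+m/T_i$ with $|\nu+m/T_i|<B_i/2$, ordered first by $\epsilon$ and then by $m$.

Its Gram vectors are $\overline{G_i(\nu+m/T_i)}\,\zeta_\epsilon$, where $\zeta_{-1},\zeta_1$ are nonzero and span $d_i$ dimensions. An innovation therefore occurs exactly at the smallest $m$, for $\epsilon=-1$ and, if $d_i=2$, also for $\epsilon=1$. This selects the lowest interval of length $1/T_i$ in the negative band, or in both bands.

In general, $\mathbf C$ is the sum of the matrices of the individual transmissions, and rank is subadditive. ∎

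### D. Goal

We say that $x$ is *perfectly recovered* if each $x[n]$, and hence each $x(t)$, is a mean-square limit of linear combinations of the samples. For Gaussian signals and real samples, nonlinear decoders can do no better. We do not exploit finite alphabets.

We seek the lowest rate that allows perfect recovery for a.e. $\theta$. The decoder initially knows the covariance. Section IV-C removes this assumption.

## III. Sub-Nyquist Sampling

### A. Stationary Samplers

Let $\omega$ be the joint state of the signal phases and the sampler. It ranges over a probability space on which one time step acts as an invertible measure-preserving map $\omega\mapsto\omega^+$. The phase $\theta(\omega)$ is uniform, and $\theta(\omega^+)=\theta(\omega)+\alpha$.

A measurable, uniformly bounded family of operators $\mathbf H_\omega$ on $\ell^2$ is *covariant* if

$$\mathbf H_{\omega^+}[n,n']=\mathbf H_\omega[n+1,n'+1].$$

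Examples are $\mathbf R$, the filter $\mathbf D$ with frequency response $D$, and the projection $\mathbf\Pi_{\mathcal E}$ onto sequences with spectrum in $\mathcal E$.

A *stationary sampler* is a covariant family $\mathbf\Phi$, each nonzero row of which produces one sample. Its rate $\rho$ is the probability that row $0$ is nonzero. We denote by $\mathbf P$ the projection onto the closure of the range of $\mathbf\Phi^*$.

This class includes samplers locked to the signal phases. A sampler is *free-running* if $\omega=(\theta,y)$, with $y$ independent of $\theta$, and $\mathbf\Phi$ depends only on $y$.

### B. Multicoset and MWC Sampling

Divide the spectrum into $N$ slices of width $f_s=1/N$. Both multicoset sampling and the MWC produce

$$\mathbf z(\tilde f)=\mathbf A\mathbf x(\tilde f),$$

where $\mathbf x(\tilde f)$ lists the slices and $\mathbf A$ is a fixed $M\times N$ matrix [1], [3], [5]. The rate is $Mf_s$, and $\mathbf P$ acts on the slices as $\mathbf A^\dagger\mathbf A$. Full spark means that any $M$ columns of $\mathbf A$ are independent. This holds, for instance, for $M$ consecutive cosets.

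These samplers are free-running, with $y\in\mathbb Z_N$ the position within a period. Since $y=0$ has positive probability, a statement for a.e. $\omega$ holds for the unshifted sampler and a.e. $\theta$.

### C. Quasicrystal Sampling

Fix an irrational $\beta$ and $0<\rho<1$. For $y$ uniform in $\mathbb T$, keep the Nyquist samples indexed by

$$\Lambda_y(\rho)=\{n:\ y+n\beta\in[0,\rho)\bmod1\}.\tag{8}$$

This free-running sampler has rate $\rho$. The next lemma is an almost-everywhere form of the universality results in [8], [9], and we do not claim it as new. Its proof uses the duality idea of [8].

**Lemma 3.** *Let $\mathcal E'\subset\mathcal F$ be measurable with $|\mathcal E'|<\rho$. For a.e. $y$, no nonzero $u\in\ell^2$ with spectrum in $\mathcal E'$ vanishes on $\Lambda_y(\rho)$.*

*Proof.* Let $u_y$ be the projection of any fixed unit impulse onto the space of such sequences. It suffices to show that $u_y=0$ a.e.

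Put $w_s[n]=u_{s-n\beta}[n]$. Then $\int\|w_s\|^2ds=\int\|u_y\|^2dy$, and $w_s=0$ for $s\in[0,\rho)$. The sequences $b_k=\int u_ye(-ky)\,dy$ have spectrum in $\mathcal E'$. For a.e. $f$, the entire function

$$F_f(z)=\int_\rho^1\hat w_s(f)e(-zs)\,ds$$

satisfies $F_f(k)=\hat b_k(f+k\beta)$ for all $k\in\mathbb Z$, with frequencies taken modulo 1. By the ergodic theorem, its number $Z(t)$ of zeros in $|z|\le t$ is at least $(2(1-|\mathcal E'|)-o(1))t$.

On the other hand, $|e(z(1+\rho)/2)F_f(z)|\le C_fe^{\pi(1-\rho)|\mathrm{Im}\,z|}$. Unless $F_f\equiv0$, Jensen's formula gives

$$\int_1^rZ(t)\,dt/t\le2(1-\rho)r+O(\log r),$$

which contradicts $|\mathcal E'|<\rho$. Hence $w=0$, and so $u=0$. ∎

## IV. Signal Reconstruction

### A. Relation between Samples and Innovation Spectrum

We use the standard trace $\tau(\mathbf H)=\mathbb E\,\mathbf H_\omega[0,0]$ on covariant families [22]. These families are closed under products, adjoints, bounded Borel functional calculus and polar decomposition. By stationarity, $\tau(\mathbf{GH})=\tau(\mathbf{HG})$, and a positive family of zero trace vanishes a.e.

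Let $\dim\mathbf H$ be the trace of the projection onto the closure of the range of $\mathbf H$. Polar decomposition gives $\dim\mathbf H=\dim\mathbf H^*$. In particular,

$$\tau(\mathbf P)=\dim\mathbf\Phi\le\rho.\tag{9}$$

For $\mathbf H\succeq0$, put $\mathcal I_\sigma(\mathbf H)=\tau\log(\mathbf I+\sigma^{-2}\mathbf H)$. The trace property and dominated convergence give, respectively,

$$\mathcal I_\sigma(\mathbf{GG}^*)=\mathcal I_\sigma(\mathbf G^*\mathbf G),\qquad\dim\mathbf H=\lim_{\sigma\to0}\frac{\mathcal I_\sigma(\mathbf H)}{\log\sigma^{-2}}.\tag{10}$$

The quantity $\frac12\mathcal I_\sigma(\mathbf{PRP})$ is the usual information rate of a Gaussian signal sampled in white noise of variance $\sigma^2$.

**Lemma 4.** *Recovery is perfect for a.e. $\omega$ if and only if $\dim(\mathbf{PRP})=\dim\mathbf R$. The left side never exceeds the right.*

*Proof.* The map $\sum_nx[n]\overline{u[n]}\mapsto\mathbf R^{1/2}u$ preserves norms. It identifies the closed spans of the samples and of the signal with the closures of the ranges of $\mathbf R^{1/2}\mathbf P$ and $\mathbf R^{1/2}$. These spaces are nested, so they agree a.e. exactly when their projections have equal trace. Finally, $\dim(\mathbf R^{1/2}\mathbf P)=\dim(\mathbf{PR}^{1/2})=\dim(\mathbf{PRP})$. ∎

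The next theorem compares $x$ with the stationary process whose power spectrum is $D$.

**Theorem 1.** *Let $x$ satisfy (2). For every linear map $\mathbf V:\mathbb C^m\to\ell^2$ and every $\sigma>0$,*

$$\int_{\mathbb T^p}\log\det(\mathbf I+\sigma^{-2}\mathbf V^*\mathbf R_\theta\mathbf V)\,d\theta\ \ge\ \log\det(\mathbf I+\sigma^{-2}\mathbf V^*\mathbf{DV}).\tag{11}$$

*Consequently, every free-running sampler satisfies*

$$\mathcal I_\sigma(\mathbf{PRP})\ge\mathcal I_\sigma(\mathbf{PDP}),\qquad\dim(\mathbf{PRP})\ge\dim(\mathbf{PDP}).\tag{12}$$

*Proof.* Denote the two matrices in (11) by $\mathbf W(\theta)$ and $\mathbf W_D$. Let $\mathbf W_Q$ be the block Toeplitz matrix of the quadratic form

$$\int w(\theta)^H\mathbf W(\theta)w(\theta)\,d\theta,\qquad w(\theta)=\sum_{l\in Q}e(l\cdot\theta)w_l,\quad w_l\in\mathbb C^m.$$

Fix $k\in Q$ and suppose that $w_l=0$ for $l\succ k$. Apply (5) to $v(\theta)=e(-k\cdot\theta)\mathbf Vw(\theta)$. The resulting vector $c(f)$ vanishes at all indices after $0$, so (6) gives $c^H\mathbf Cc\ge D|c_0|^2$. Since $c_0$ is the transform of $\mathbf Vw_k$, and $\int\|w\|^2d\theta\ge\|w_k\|^2$, the form is at least $w_k^H\mathbf W_Dw_k$.

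Minimizing over the $w_l$ with $l\prec k$ yields the Schur complement of block $k$ relative to the earlier blocks. Each such complement therefore dominates $\mathbf W_D$. The product of their determinants is $\det\mathbf W_Q$, so

$$|Q|^{-1}\log\det\mathbf W_Q\ge\log\det\mathbf W_D.$$

Since $\mathbf W$ is a trigonometric polynomial, only $o(|Q|)$ diagonal blocks of a fixed power of $\mathbf W_Q$ are affected by the boundary of $Q$. Thus

$$|Q|^{-1}\operatorname{tr}h(\mathbf W_Q)\to\int\operatorname{tr}h(\mathbf W(\theta))\,d\theta$$

for every polynomial $h$. All eigenvalues lie in a fixed compact subset of $[1,\infty)$, so uniform approximation extends this to $h=\log$. This proves (11).

Next, let $\chi$ project onto the coordinates $1,\dots,U$. For a positive covariant $\mathbf H$,

$$U^{-1}\mathbb E\|(\mathbf I-\chi)\mathbf H\chi\|_{\rm HS}^2=\sum_n\min(1,|n|/U)\,\mathbb E|\mathbf H[n,0]|^2\to0.$$

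Telescoping and the Cauchy–Schwarz inequality give

$$|\operatorname{tr}(\chi\mathbf H^r\chi)-\operatorname{tr}(\chi\mathbf H\chi)^r|\le r\|\mathbf H\|^{r-1}\sqrt U\,\|(\mathbf I-\chi)\mathbf H\chi\|_{\rm HS}.$$

By polynomial approximation again,

$$U^{-1}\mathbb E\log\det(\mathbf I+\sigma^{-2}\chi\mathbf H\chi)\to\mathcal I_\sigma(\mathbf H).$$

Now apply (11) with $\mathbf V=\mathbf P_y\chi$, average over $y$, divide by $U$ and let $U\to\infty$. This gives the first inequality in (12). The second follows from (10). ∎

**Corollary 1.** $\dim\mathbf R=f_{\rm rank}$.

*Proof.* Taking $\mathbf P=\mathbf I$ in (12) gives $\dim\mathbf R\ge|\mathcal E|=f_{\rm rank}$.

For the reverse inequality, both $\tau(\mathbf R^r)$ and $\int_{\mathcal F}(\mathbf C(f)^r)_{00}\,df$ equal

$$\sum_{k_1+\dots+k_r=0}\int\prod_{i=1}^rS_{k_i}\big(f+(k_1+\dots+k_{i-1})\cdot\alpha\big)\,df.$$

The two compactly supported spectral distributions therefore coincide. Hence $\dim\mathbf R=\int\mathbf J(f)_{00}\,df$, where $\mathbf J(f)$ is the range projection of $\mathbf C(f)$ on $\ell^2(\mathbb Z^p)$.

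The restrictions $\mathbf J_Q$ and $\mathbf C_Q$ have the same kernel, and $0\preceq\mathbf J_Q\preceq\mathbf I$. Since $\mathbf J(f)_{kk}=\mathbf J(f+k\cdot\alpha)_{00}$,

$$|Q|\dim\mathbf R=\int\operatorname{tr}\mathbf J_Q(f)\,df\le\int\operatorname{rank}\mathbf C_Q(f)\,df.$$

The claim follows from (7). ∎

### B. Signal Recovery Conditions

**Theorem 2.** *Let $x$ satisfy (2).*

1. *Any stationary sampler that perfectly recovers $x$ for a.e. $\omega$ has rate at least $f_{\rm rank}$.*
2. *If $\rho\ge f_{\rm rank}$, the sampler (8) perfectly recovers $x$ for a.e. $(\theta,y)$.*
3. *If $\rho>f_{\rm rank}$, the fixed set $\Lambda_0(\rho)$ does so for a.e. $\theta$.*

Adapting the sampler to the signal, or locking it to the phases, thus cannot lower the rate.

*Proof.* Under perfect recovery, Lemma 4, Corollary 1 and (9) give

$$f_{\rm rank}=\dim(\mathbf{PRP})\le\tau(\mathbf P)\le\rho.$$

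For part 2, take $\mathcal E'\subset\mathcal E$ with $|\mathcal E'|<\rho$. By Lemma 3, the range of $\mathbf\Pi_{\mathcal E'}\mathbf P$ is dense in that of $\mathbf\Pi_{\mathcal E'}$. Theorem 1 then gives

$$\dim(\mathbf{PRP})\ge\dim(\mathbf{PDP})=\dim(\mathbf{P\Pi}_{\mathcal E})\ge\dim(\mathbf{P\Pi}_{\mathcal E'})=|\mathcal E'|.$$

Let $|\mathcal E'|$ increase to $|\mathcal E|=\dim\mathbf R$, and apply Lemma 4.

For part 3, choose $f_{\rm rank}<\rho'<\rho$. We have $\Lambda_y(\rho')\subset\Lambda_0(\rho)$ for an interval of values of $y$. By part 2 and Fubini's theorem, one of these subsets recovers $x$ for a.e. $\theta$. ∎

We turn to the front-ends of [1]. Let $\kappa$ be the smallest eigenvalue among the $M\times M$ principal submatrices of $\mathbf A^\dagger\mathbf A$. It is positive when $\mathbf A$ has full spark.

**Theorem 3.** *Let $\mathbf A$ have full spark, and suppose that $\mathcal E\cap(f+f_s\mathbb Z)$ has at most $M$ points for a.e. $f$. Then $x$ is perfectly recovered for a.e. $\theta$, and*

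$$\mathcal I_\sigma(\mathbf{PRP})\ge\int_{\mathcal E}\log\big(1+\kappa D(f)/\sigma^2\big)\,df.\tag{13}$$

*Proof.* A sequence with spectrum in $\mathcal E$ occupies at most $M$ slices at each $\tilde f$. Hence $\mathbf D^{1/2}\mathbf{PD}^{1/2}\succeq\kappa\mathbf D$. Inequality (13) follows from (12), (10) and operator monotonicity of the logarithm. Letting $\sigma\to0$ gives $\dim(\mathbf{PRP})\ge|\mathcal E|$, and Lemma 4 applies. ∎

An interval of length $1/T_i$ contains at most $\lceil1/(T_if_s)\rceil$ points of $f+f_s\mathbb Z$ for a.e. $f$. Lemma 2 therefore yields the following.

**Corollary 2.** *Suppose the bands in (1) are disjoint. Every full spark multicoset or MWC system with*

$$M\ge\sum_id_i\Big\lceil\frac1{T_if_s}\Big\rceil\tag{14}$$

*perfectly recovers $x$ for almost all carrier phases and timing offsets.*

If $f_s\ge\max_iB_i$, as in [1], condition (14) reads $M\ge\sum_id_i$. As $f_s$ decreases, the required rate tends to

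$$f_{\rm rank}=\sum_i\frac{d_iB_i}{1+\gamma_i},\qquad\text{whereas}\qquad f_{\rm Landau}=2\sum_iB_i.$$

There is no conflict with [2], [3], which concern all signals with the given spectra.

### C. Blind Signal Recovery

We now let the decoder learn the covariance from its samples. For a sampling set $\Lambda\subset\mathbb Z$, put $\Lambda^{(m)}=\Lambda\cap(\Lambda-m)$. As in [1], the statistics come from products of low-rate samples.

> **Algorithm 1: Blind reconstruction**
>
> **Input:** $x[n]$ for $n\in\Lambda$.
>
> 1. For each lag $m$, find the trigonometric polynomial $h_m$ such that, as $U\to\infty$,
> $$\sup_\lambda\Big|\frac1U\sum_{n\in\Lambda^{(m)}\cap[1,U]}\big(x[n+m]x[n]-h_m(n)\big)e(-\lambda n)\Big|\to0.\tag{15}$$
> 2. Take $h_m(n)$ as the covariance of $x[n+m]$ and $x[n]$.
> 3. For $r=1,2,\dots$, form the best linear estimate of $x(t)$ from a finite window of samples, long enough that the error variance is at most $2^{-r}$.
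>
> **Output:** the limit of these estimates.

The procedure uses the entire sample sequence. It establishes recoverability, and we make no claim about its efficiency.

**Theorem 4.** *Let $0<\rho<1$ and $\varepsilon>0$. There is a set $\Lambda\subset\mathbb Z$ of density at most $\rho+\varepsilon$ with the following property. For every signal (1) with $f_{\rm rank}<\rho$ and a.e. $\theta$, Algorithm 1 returns $x(t)$ with probability one.*

*If the bands are disjoint and $N_{\rm sig}$ is at most a known $N_0$, then $\Lambda$ may be a multicoset pattern. In that case, Step 1 is restricted to polynomials with at most $L=8N_0+1$ terms.*

*Proof.* We first show that, for any fixed $\Lambda$, the true covariance $h_m(n)=\mathbf R_\theta[n+m,n]$ satisfies (15) almost surely when $\theta$ is uniform.

Form $x_q$ by truncating the pulses to $|t|\le q$, clipping the symbols at level $q$ and recentering them. Then $\mathbb E|x[n]-x_q[n]|^2\to0$ uniformly in $n$ and $\theta$, because $\sum_lg_i(t-lT_i)^2$ converges uniformly over a period.

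For $x_q$ and its own covariance, the summands in (15) are bounded, centered and finitely dependent, given $\theta$. Split them into finitely many classes of independent terms. Apply Hoeffding's inequality on a grid of $U^2$ values of $\lambda$, noting that the average is $O(U)$-Lipschitz in $\lambda$. The Borel–Cantelli lemma gives (15) for $x_q$.

The sequence $|x[n+m]x[n]-x_q[n+m]x_q[n]|$ is stationary. By the ergodic theorem, its averages converge to a random variable whose mean tends to zero as $q\to\infty$. The covariances converge uniformly as well. Hence (15) holds for $x$.

Next, the difference $h$ of two solutions of (15) satisfies

$$U^{-1}\sum_{n\in\Lambda^{(m)}\cap[1,U]}|h(n)|^2\to0.\tag{16}$$

Suppose that $h\ne0$ has distinct frequencies $\lambda_1,\dots,\lambda_K\in\mathbb T$. If $s$ is a positive integer for which the numbers $e(s\lambda_i)$ are distinct, invertibility of the Vandermonde matrix gives

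$$\inf_n\sum_{l=0}^{K-1}|h(n+ls)|^2>0.$$

Thus (16) is impossible if $\Lambda^{(m)}$ contains the progression $n,n+s,\dots,n+(K-1)s$ for a set of $n$ of positive density. We choose $\Lambda$ to ensure this.

For the first assertion, fix an integer $b>1/\rho$ and put

$$\mathcal W=[0,\rho)\cup\bigcup_{i=0}^{b-1}\Big(\frac ib,\frac{i+\varepsilon}b\Big),\qquad\Lambda=\{n:n\beta\in\mathcal W\bmod1\}.$$

Every translate of $(0,\rho)$ contains some $i/b$, so $\mathcal W\cap(\mathcal W-m\beta)$ contains an arc. Choose $s\equiv1$ modulo the denominators of all rational differences $\lambda_i-\lambda_{i'}$. This keeps the $e(s\lambda_i)$ distinct. Since $\beta$ is irrational, we may also take $s\beta$ arbitrarily close to an integer. Equidistribution of $n\beta$ then supplies the progressions.

So Step 1 identifies the covariance. Because $\Lambda\supset\Lambda_0(\rho)$, Theorem 2 guarantees the windows of Step 3. The error variances are summable, so the estimates converge almost surely.

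For the second assertion, (3) and $\gamma_i\le1$ show that there are at most $L$ cyclic frequencies. Hence $K\le2L$. Put $M_0=\lceil\rho N\rceil+2N_0$, and use the cosets

$$\{0,\dots,M_0+2L-2\}\ \cup\ \{iM_0+l:\ 0\le i\le\lceil N/M_0\rceil,\ 0\le l<2L\}\pmod N.$$

There are at most $\rho N+O(L/\rho)$ of them, so the density bound holds for large $N$. Every lag is congruent to some $iM_0-r$ with $0\le r<M_0$. Therefore $\Lambda^{(m)}$ contains $r,\dots,r+2L-1$ modulo $N$, and $s=1$ works. The first $M_0$ cosets have full spark and satisfy (14), so Corollary 2 completes the proof. ∎

### D. Recovery in Noise

Suppose that white noise of variance $\sigma^2$ per Nyquist sample is added before sampling. Let $\mathrm{MSE}(\sigma)$ be the error of the best linear estimate of $x[0]$, with known covariance, averaged over $\omega$. Let $R_{\max}=\sum_k\|S_k\|_\infty$, which bounds both $\|\mathbf R_\theta\|$ and $D$.

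**Corollary 3.** *Under the hypotheses of Theorem 3,*

$$\mathrm{MSE}(\sigma)\le f_{\rm rank}\,\sigma^2+\frac{R_{\max}\,\Gamma}{\log(1+R_{\max}/\sigma^2)},\qquad\Gamma=\int_{\mathcal E}\log\frac{R_{\max}}{\kappa D(f)}\,df.\tag{17}$$

The constant $\Gamma$ is finite, for example, for root raised cosine pulses in disjoint bands.

*Proof.* Put $\mathbf H=\mathbf R^{1/2}\mathbf{PR}^{1/2}$. The error covariance is $\sigma^2\mathbf R^{1/2}(\sigma^2\mathbf I+\mathbf H)^{-1}\mathbf R^{1/2}$. By perfect recovery, $\mathbf H$ and $\mathbf R$ have the same range projection. Hence

$$\mathrm{MSE}(\sigma)\le R_{\max}\int\frac{\sigma^2}{\sigma^2+\lambda}\,d\mu(\lambda),$$

where $\mu$ is the spectral distribution of $\mathbf H$ on $(0,R_{\max}]$, of mass $f_{\rm rank}$.

Let $t(\lambda)=\log\frac{\sigma^2+R_{\max}}{\sigma^2+\lambda}$ and $\ell=t(0)$. By (10) and (13), $\int t\,d\mu\le\Gamma$. By convexity,

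$$\frac{\sigma^2}{\sigma^2+\lambda}=e^{t-\ell}\le e^{-\ell}+t/\ell.$$

Integrating and using $R_{\max}e^{-\ell}\le\sigma^2$ gives (17). ∎

## V. Examples

### A. Sampling Rates

One experiment in [1] has three BPSK transmissions with $B_i=1/T_i=18$ MHz, a Nyquist rate of 1 GHz and $f_s=23.26$ MHz. For disjoint bands, the formulas give the following rates. The last two rows concern noiseless samples and almost all phases.

| Task | Rate (MHz) |
|---|---|
| Blind recovery of all multiband signals [3] | 216 |
| Cyclic spectrum recovery, bound of [1] | 172.8 |
| Landau rate [2] | 108 |
| Waveform recovery with known statistics, three MWC channels (Corollary 2) | 69.8 |
| Blind waveform recovery (Theorem 4) | any rate above 54 |

With the same bandwidths and $\gamma_i=1$, the last threshold becomes 27 MHz.

### B. Role of the Assumptions

Exceptional phases do occur. Take one BPSK transmission with $f_1\in f_s\mathbb Z$, $1/T_1\le f_s$ and $\varphi_1=1/4$. Condition (14) holds for the single coset $N\mathbb Z$, yet all its samples vanish.

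Finiteness of $\mathcal K$ is also needed. Multiply white noise by the indicator of $\theta+n\alpha\in[0,r)\bmod1$, with $0<r<1$. Then $\dim\mathbf R=r$, but a free-running selection of Nyquist samples must keep all of them.

### C. Sharpness of the Noise Bound

Take one BPSK transmission and one coset. Fix $N$, and measure frequency in units of $f_s$. Let $G=1$ for $|\nu|\le1/2$, let $G=2$ for $1/2<|\nu|\le3/4$, and let $1/T=1-1/q$ for an integer $q\ge16$. Then (14) holds, and $R_{\max}$ and $\Gamma$ stay bounded as $q$ grows.

For a square-summable symbol sequence with $1/T$-periodic transform $a(\nu)$, the sampled envelope has a spectrum of modulus

$$|G(\nu)a(\nu)+zG(\nu-1)a(\nu-1/q)|,\qquad0\le\nu<1,$$

where $|z|=1$. Prescribe $a$ freely on $(1/2-1/q,1/2)$. Extend it by $\lfloor q/8\rfloor$ steps of length $1/q$ in each direction so that consecutive terms cancel, and set it to zero on the rest of the period. Each step halves $|a|$, and only the two end terms survive.

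Sampling therefore has gain $O(2^{-q/8})$ on a subspace with one dimension per $q-1$ symbols. The carrier increases this gain by at most $\sqrt2$. At $\sigma=2^{-q/8}$, the linear estimation error in each of these dimensions is bounded below by a positive constant.

The map from symbols to waveform is bounded below uniformly in $q$. Hence $\mathrm{MSE}(\sigma)\ge c/q$ for some $c>0$, which is of order $1/\log\sigma^{-2}$. No bound that is uniform in the symbol rate can decay faster than (17).

## VI. Conclusion

For bandlimited signals with finitely many cyclic frequencies, the rank of the cyclic spectrum replaces the Landau rate as the minimal rate for linear reconstruction. A sampler that knows nothing about the signal attains it for almost all phases. For PAM transmissions in disjoint bands, full spark multicoset and MWC systems attain it up to rounding, and blind recovery needs only an arbitrarily small extra rate. Near this rate, the worst-case error decays logarithmically with the noise level. The sensing time required for a given accuracy is not addressed here.
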